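# Four Layers Are Necessary and Sufficient for Universal Approximation by Spectral Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Spectral Neural Network (SNN) takes several matrices as input and alternates two operations: applying a scalar activation to singular values, and forming linear combinations with scalar weights. It has no biases, matrix weights or matrix products. We ask which maps such a network can approximate, and at what depth. For activations such as $\tanh$ and at least two inputs, we prove that depth four approximates every map with the symmetries of the architecture. This holds in $L^p$ when the inputs have a density, and uniformly on compact sets of generic inputs. For square matrices the minimal depth is exactly three. For three or more sufficiently tall matrices it is exactly four: at depth three, no width suffices for the product $W_1W_2^\top W_3$. On Gaussian inputs, depth three predicts the antisymmetrized product asymptotically no better than the zero map. Nevertheless, depth three is universal for convergence in probability, for matrices of every shape.

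## 1 Introduction

A basic question about a network architecture is which maps it can approximate. For entrywise activations, one hidden layer suffices [2, 3]. Further layers can reduce the required width enormously [4], but they do not enlarge the class of approximable maps.

Chu, Dong, Ghosh, Lam and Mukherjee [1] introduced the *Spectral Neural Network*, whose neurons act on the singular values of a matrix. They proved an implicit bias towards small nuclear norm for a single SNN block with aligned measurements. They also defined deep SNNs and called for a general theory of them, but did not study their expressive power. There are reasons to expect that power to be small. On aligned inputs an SNN treats each singular direction separately, so it cannot even multiply a matrix by its own norm.

Every SNN commutes with left and right orthogonal transformations. Universal equivariant models are commonly built by feeding invariants to an ordinary network and multiplying its outputs with a list of equivariant maps [5, 6]. Neither operation is available in an SNN. For finite groups and entrywise activations, Pacini et al. showed that shallow equivariant networks can fail to be universal because they satisfy differential equations [7], and that sufficient depth restores universality up to separation constraints [8]. These works are the closest to ours in spirit. Differential obstructions for sums of ridge functions are older [9].

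Other architectures with spectral nonlinearities have matrix weights. For SPDNet [10], Oswald and Massart [11] showed that orthogonality constraints can collapse a deep network to a shallow one. Shtoff [12] discusses the universality of eigenvalues of learned pencils as functions of a vector input, when the matrix size may grow. Radial networks are universal when they have matrix weights and biases [13]. None of these results applies to SNNs, and we know of no earlier approximation theorem for them.

In this paper we show that, for at least two generic inputs, symmetry is the only constraint on an SNN. The required depth is bounded independently of the dimensions. For $K\ge2$ inputs of size $d_1\times d_2$ with $d_1\ge d_2\ge2$, and under the assumptions of Section 2, the results are as follows.

| Inputs | Minimal depth for universality in $L^p$ | Proved in |
|---|---|---|
| any shape | 3 or 4 | Lemma 2.2, Theorem 3.1 |
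| $d_1=d_2$ | exactly 3 | Theorem 4.1 |
| $K\ge3$ and $d_1\ge Kd_2$ | exactly 4 | Theorem 5.1 |

In our construction the fourth layer has a simple role. Three layers already match the target outside an event of small probability, and the fourth only clips large singular values. The lower bound shows that, without this layer, the errors on the small event cannot be controlled.

## 2 Approximation by Spectral Neural Networks

### 2.1 Spectral functions and equivariant maps

Throughout, $K\ge2$, $d_1\ge d_2=d\ge2$ and $\mathbb M=\mathbb R^{d_1\times d}$, with the Frobenius inner product and norm. Wide matrices are covered by transposition. We write $E_{ij}$ for the matrix units.

Let $X=\sum_{i=1}^d\sigma_iu_iv_i^\top$ be a singular value decomposition. For $g:[0,\infty)\to\mathbb R$ with $g(0)=0$, put
$$g[X]=\sum_{i=1}^d g(\sigma_i)u_iv_i^\top .$$
This is continuous in $X$ when $g$ is continuous. The function $g(s)=s^{2m+1}$ gives $X^{[2m+1]}:=X(X^\top X)^m$.

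We call $X$ *regular* if $\sigma_1>\dots>\sigma_d>0$. This is the non-vanishing of a polynomial in $X$. On regular matrices, $\sigma_i(X)$ and $e_i(X):=u_iv_i^\top$ are real analytic.

Let $\mathcal O$ be the group generated by the maps $X\mapsto UXV^\top$ with $U,V$ orthogonal and, when $d_1=d$, by $X\mapsto X^\top$. It acts simultaneously on the components of $\mathbb M^K$. A map $\mathbb M^K\to\mathbb M$ is *equivariant* if it commutes with $\mathcal O$. A scalar function is *invariant* if it is constant on orbits.

### 2.2 The SNN architecture

As in [1], the activation $\gamma$ is odd and real analytic, with $\gamma'(0)=1$ and $\gamma'>0$. These conditions allow the identity, so some nonlinearity must be assumed. We require
$$\sum_{n:\ \gamma^{(n)}(0)\neq0}\frac1n=\infty. \tag{1}$$
This holds for $\tanh$, $\arctan$ and $\sinh$.

Write $\Gamma(X)=\gamma[X]$. A block applies $\Gamma$ to each of its inputs and returns a linear combination of the results. Given inputs $W_1,\dots,W_K$, set $Z_k=\Gamma(W_k)$. The SNNs of depth $D$ and arbitrary width [1, Section 4] form the space $\mathcal S_D$, where
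$$\mathcal S_1=\operatorname{span}\{Z_1,\dots,Z_K\},\qquad \mathcal S_{D+1}=\operatorname{span}\{\Gamma(f):f\in\mathcal S_D\}.$$
All of them are equivariant.

We have
$$\Gamma(X)=X\varphi(X^\top X),\qquad \Gamma^{-1}(X)=X\tilde\varphi(X^\top X), \tag{2}$$
where $\varphi(s^2)=\gamma(s)/s$ and $\tilde\varphi(s^2)=\gamma^{-1}(s)/s$ define analytic functions. Thus $\Gamma$ is an equivariant analytic diffeomorphism of $\mathbb M$ onto $\{\|X\|_{\rm op}<\sup\gamma\}$. We may therefore regard networks and targets as functions of $Z=(Z_1,\dots,Z_K)$, extending targets by zero where necessary.

### 2.3 Modes of approximation

Let $\mu$ be the law of $Z$. We assume that it has bounded support, which is automatic if $\gamma$ or $W$ is bounded. It has a density exactly when the law of $W$ does. We call $\mu$ *nondegenerate* if it has a density that is bounded away from zero on some nonempty open set.

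Fix $1\le p<\infty$. Let $\mathcal P_D$ be the closure of $\mathcal S_D$ under convergence in $\mu$-probability, and let $\mathcal L_D$ be its closure in $L^p(\mu)$. Depth $D$ is *universal* if $\mathcal L_D$ contains every equivariant Borel map in $L^p(\mu)$.

We use two classical results.

- **Müntz's theorem** [14]. If a set of positive integers has a divergent sum of reciprocals, the corresponding monomials span a dense subspace of $\{g\in C[0,R]:g(0)=0\}$.
- **Blackwell's theorem** [15]. If $J$ is a Borel map between standard Borel spaces, every real Borel function that is constant on the fibres of $J$ equals $\Phi\circ J$ for some Borel $\Phi$.

**Lemma 2.1.** *Let $f\in\mathcal P_D$ and let $g$ be Borel with $g(0)=0$. Then $g[f]\in\mathcal P_{D+1}$. If $g$ is bounded, then $g[f]\in\mathcal L_{D+1}$. In particular, $\mathcal P_D$ and $\mathcal L_D$ increase with $D$.*

*Proof.* Suppose a signed measure on $[0,R]$ annihilates $s\mapsto\gamma(cs)$ for every real $c$. Differentiating at $c=0$ shows that it annihilates $s^n$ whenever $\gamma^{(n)}(0)\ne0$. By (1), Müntz's theorem and Hahn–Banach, the functions $\gamma(c\,\cdot)$ span a dense subspace of $\{g\in C[0,R]:g(0)=0\}$. Networks are bounded on the support of $\mu$, so $g[f]\in\mathcal L_{D+1}$ for $f\in\mathcal S_D$ and continuous $g$.

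For bounded continuous $g$, bounded convergence extends this to $f\in\mathcal P_D$. Now let $\rho$ be the sum of the laws of the $\sigma_i(f)$. A bounded Borel $g$ is the $\rho$-a.e. limit of uniformly bounded continuous functions vanishing at $0$, which gives the second claim. The first follows by truncating $g$. ∎

The failure of depth two comes from John's ultrahyperbolic equations [16].

**Lemma 2.2.** *If $\mu$ is nondegenerate, depth two is not universal.*

*Proof.* Take linearly independent $X,Y\in\mathbb M$, and let $\partial_{k,X}$ differentiate in the variable $Z_k$ along $X$. The operator $\partial_{1,X}\partial_{2,Y}-\partial_{1,Y}\partial_{2,X}$ annihilates every $\Gamma(\sum_ka_kZ_k)$. Hence it annihilates $\mathcal L_2$, in the sense of distributions, on an open set where the density is bounded below. It sends the equivariant map $\langle Z_1,Z_2\rangle Z_1$ to $\langle Z_1,Y\rangle X-\langle Z_1,X\rangle Y$, which vanishes on no open set. ∎

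## 3 Analysis for Generic Inputs

We write a matrix in $\mathbb M$ as $\binom BC$ with $B$ of size $d\times d$. We call it diagonal if $B$ is diagonal and $C=0$.

A tuple $Z$ is *generic* if every $Z_k$ is regular and the following holds for all $k\ne l$. Choose orthonormal bases in which $Z_k$ is diagonal with positive decreasing entries, and write $Z_l=\binom BC$. Then
$$B_{ij}^2\ne B_{ji}^2\quad(i\ne j),\qquad\text{and}\qquad (C^\top C)_{12}\ne0\ \text{ if }d_1>d. \tag{3}$$
These conditions do not depend on the choice of bases. The set $\Omega$ of generic tuples is open, invariant and semialgebraic. Its complement is Lebesgue null, because for fixed $Z_k$ each condition excludes only the zero set of a nonzero polynomial in $Z_l$.

For $a\in\mathbb R^K$ put $M(a)=\sum_ka_kZ_k$. We use two finite-dimensional spaces of equivariant polynomial maps:
$$\mathcal H=\operatorname{span}\{M(a)^{[2m+1]}:a\in\mathbb R^K,\ 0\le m<d\},\qquad \mathcal H'=\operatorname{span}\{h,h^{[3]},h^{[5]}:h\in\mathcal H\}.$$
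By Lemma 2.1, $\mathcal H\subset\mathcal P_2$. If $Z_k$ is diagonal with distinct positive entries, polynomial interpolation shows that every diagonal matrix equals $g[Z_k]$ for a unique odd polynomial $g$ of degree less than $2d$. In particular, every diagonal matrix is then a value $h(Z)$ with $h\in\mathcal H$.

The first task is to multiply by scalar functions of the input. The idea is that a function and its derivative can be prescribed independently outside a small set, as in Lusin-type theorems for gradients [17].

For a finite-dimensional space $\mathcal E$ of polynomial maps, let $\mathcal E^\circ$ consist of those $f$ for which $f(Z)$ is regular $\mu$-a.s. By Fubini's theorem, almost every point of a line through a point of $\mathcal E^\circ$ lies in $\mathcal E^\circ$. In particular, $\mathcal E^\circ$ is dense if it is nonempty.

**Lemma 3.1.** *Suppose $\mathcal E\subset\mathcal P_D$ and $f\in\mathcal E^\circ$. Let $J_i(Z)\in\mathbb R^{\mathbb N}$ list all Taylor coefficients at $f$ of the function $h\mapsto\sigma_i(h(Z))$ on $\mathcal E$, including the constant term. Then, for every Borel $\Phi:\mathbb R^{\mathbb N}\to\mathbb R$,*
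$$\sum_{i=1}^d\Phi(J_i(Z))\,e_i(f(Z))\in\mathcal P_{D+1}.$$

*Proof.* In this proof we let $f$ vary. Consider tuples $P=(P_1,\dots,P_d)$ of smooth $\mathbb M$-valued functions on the open set $\{(f,Z):f(Z)\text{ is regular}\}$. Call $P$ *admissible* if
$$\sum_i\psi\big(\sigma_i(f(Z))\big)P_i(f,Z)\in\mathcal P_{D+1}\quad\text{for all }f\in\mathcal E^\circ\text{ and all Borel }\psi. \tag{4}$$
By Lemma 2.1, the tuple $P_i=e_i(f(Z))$ is admissible.

We claim that if $P$ is admissible, so is its derivative $\partial_hP$ in the variable $f$ along any $h\in\mathcal E$. Fix $f\in\mathcal E^\circ$ and choose nonzero $t_n\to0$ with $f+t_nh\in\mathcal E^\circ$. Let $\rho$ be the sum of the laws of the $\sigma_i(f)$, and let $\psi$ be a step function with finitely many jumps, none at an atom of $\rho$. For almost every $Z$,
$$\psi\big(\sigma_i((f+t_nh)(Z))\big)=\psi\big(\sigma_i(f(Z))\big)\quad\text{for all large }n.$$
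The difference quotients of (4) therefore converge almost surely to $\sum_i\psi(\sigma_i)\partial_hP_i$, which thus lies in $\mathcal P_{D+1}$. Such step functions are dense among Borel functions for convergence in $\rho$-measure. This proves the claim.

Call a tuple $m$ of smooth scalar functions a *multiplier* if $mP=(m_iP_i)_i$ is admissible whenever $P$ is. Multipliers form an algebra containing the constants. The tuple $(\sigma_i(f(Z)))_i$ is a multiplier, since we may replace $\psi(s)$ by $s\psi(s)$. Derivatives of multipliers are multipliers, because
$$(\partial_hm)P=\partial_h(mP)-m\,\partial_hP.$$
This proves the lemma when $\Phi$ is a polynomial in finitely many coordinates. For any finite measure on $\mathbb R^{\mathbb N}$, these polynomials are dense in measure among Borel functions, by Lusin's theorem and Stone–Weierstrass. Apply this to the sum of the laws of the $J_i$. ∎

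Next we show that the singular values of the maps in $\mathcal H$ determine the input up to symmetry. Step 2 uses the familiar recovery of a symmetric matrix, up to signs, from its principal minors [18].

**Lemma 3.2.** *Let $Z,Z'\in\Omega$. Suppose $h(Z)$ and $h(Z')$ have a common singular value for all $h$ in a subset of $\mathcal H$ of positive Lebesgue measure. Then $Z$ and $Z'$ lie in the same orbit.*

*Proof.* **Step 1: all singular values agree.** We show that
$$\chi_Z(w,h)=\det\big(wI-h(Z)^\top h(Z)\big)$$
is irreducible as a real polynomial on $\mathbb R\times\mathcal H$. Otherwise it has a factor $q$ that is monic in $w$, of degree strictly between $0$ and $d$.

Take $Z_1$ diagonal with positive decreasing entries, and put $Y=Z_2$. Restrict $q$ to the linear family of maps $g[Z_1]+tZ_2$, whose values at $Z$ are $\Lambda+tY$ with $\Lambda=\operatorname{diag}(\lambda)$ arbitrary. At $t=0$, unique factorization gives $q=\prod_{i\in \mathcal I}(w-\lambda_i^2)$ for a proper nonempty set $\mathcal I$ of indices. When the $\lambda_i^2$ are distinct, second-order eigenvalue perturbation shows that the coefficient of $t^2$ in the sum of the roots of $q$ is
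$$\sum_{i\in \mathcal I}(Y^\top Y)_{ii}+\sum_{i\in \mathcal I,\ j\notin \mathcal I}\frac{(\lambda_iY_{ij}+\lambda_jY_{ji})^2}{\lambda_i^2-\lambda_j^2}.$$
This must be a polynomial in $\lambda$. But it has a pole along $\lambda_i=\lambda_j$, since $Y_{ij}+Y_{ji}\ne0$ by (3). Hence $\chi_Z$ is irreducible, and so is $\chi_{Z'}$.

The resultant in $w$ of these two polynomials vanishes on a set of positive measure, hence identically. Therefore $\chi_Z=\chi_{Z'}$.

**Step 2: the top blocks.** Moving $Z'$ within its orbit, we may assume $Z_1'=Z_1$. Write
$$h(Z)=\binom BC,\qquad h(Z')=\binom{B'}{C'},$$
whose entries are linear forms in $h$. Adding $g[Z_1]$ to $h$ adds the same arbitrary diagonal matrix to $B$ and $B'$.

Let $\Xi$ be a diagonal sign matrix and let $\Lambda$ be diagonal. After adding $T\Xi+\Xi\Lambda$, the matrix $h(Z)^\top h(Z)$ becomes
$$T^2I+T(2\Lambda+N)+O(1),\qquad N=\Xi B+B^\top\Xi.$$
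Letting $T\to\infty$ shows that $\det(2\Lambda+N)=\det(2\Lambda+N')$ for every $\Lambda$. So $N$ and $N'$ have the same principal minors. Those of order at most three give, for distinct $i,j,k$,
$$N_{ii}=N'_{ii},\qquad N_{ij}^2=N_{ij}'^2,\qquad N_{ij}N_{jk}N_{ki}=N'_{ij}N'_{jk}N'_{ki}. \tag{5}$$

Put $S=B+B^\top$ and $A=B-B^\top$. By (3), their off-diagonal entries are nonzero linear forms in $h$. With $\Xi=I$, (5) gives $S'_{ij}=\epsilon_{ij}S_{ij}$ for constant signs satisfying $\epsilon_{ij}\epsilon_{jk}\epsilon_{ki}=1$. Thus $\epsilon_{ij}=\epsilon_i\epsilon_j$ for some signs $\epsilon_i$. Multiplying row $i$ and column $i$ of every $Z_k'$ by $\epsilon_i$ fixes $Z_1'$, so we may assume $S'=S$.

Now let $\Xi$ have a single $-1$, in position $i$. Then $N_{ij}=-A_{ij}$ and $N_{jk}=S_{jk}$ for $j,k\ne i$. By (5), $A'_{ij}=\eta_{ij}A_{ij}$ for constant signs with $\eta_{ij}=\eta_{ji}$ and $\eta_{ij}=\eta_{ik}$. All these signs are therefore equal. So either $B'=B$ for all $h$, or $B'=B^\top$ for all $h$. If $d_1=d$, taking $h=Z_k$ finishes the proof.

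**Step 3: the bottom blocks.** Let $d_1>d$. Put $R=C^\top C$ and $V_t=(\Lambda+tB)^\top(\Lambda+tB)$. By Steps 1 and 2, the expression
$$\operatorname{Tr}(V_t+t^2R)^3-\operatorname{Tr}V_t^3=3t^2\operatorname{Tr}(\Lambda^4R)+6t^3\operatorname{Tr}\big(\Lambda^2(\Lambda B+B^\top\Lambda)R\big)+O(t^4)$$
is the same for $Z$ and $Z'$. The coefficients of $t^2\lambda_i^4$ and $t^3\lambda_i\lambda_j^2$ give
$$R_{ii}=R'_{ii},\qquad B_{ij}R_{ij}=B'_{ij}R'_{ij}\quad(i\ne j).$$
If $B'=B^\top$, these imply $(B_{12}^2-B_{21}^2)R_{12}=0$, contradicting (3) at $h=Z_2$. So $B'=B$. At least one of the forms $B_{ij},B_{ji}$ is nonzero, and therefore $R'=R$ for all $h$.

Let $g_i$ be the odd polynomial of degree less than $2d$ with $g_i(\sigma_j(Z_1))=\delta_{ij}\sigma_j(Z_1)$, and set
$$h_{ki}=\frac d{dt}\Big|_{t=0}g_i[Z_1+tZ_k]\in\mathcal H.$$
The bottom block of $h_{ki}(Z)$ keeps the $i$th column $c_{ki}$ of the bottom block of $Z_k$, and its other columns are zero. The same holds at $Z'$. Applying $R=R'$ to $h_{ki}$ and $h_{ki}+h_{lj}$ gives $\langle c_{ki},c_{lj}\rangle=\langle c'_{ki},c'_{lj}\rangle$ for all indices. Hence one orthogonal transformation of the last $d_1-d$ rows carries $Z$ to $Z'$. ∎

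We also need enough directions to span the possible outputs.

**Lemma 3.3.** *Let $F_1,\dots,F_n$ be a basis of $\mathcal H'$. Every equivariant Borel map $F$ can be written on $\Omega$ as $\sum_j\beta_jF_j$, with invariant Borel functions $\beta_j$.*

*Proof.* Fix $Z\in\Omega$. The orthogonal reflection in the sum of the column spaces of the $Z_k$ fixes $Z$, and hence fixes $F(Z)$. So the columns of $F(Z)$ lie in this sum.

Choose bases in which $Z_k$ is diagonal with positive decreasing entries, and put $Y=Z_l$ with $l\ne k$. The space $\mathcal H'(Z)$ of values at $Z$ contains all diagonal matrices $\Lambda$. It also contains every coefficient of $(\Lambda+tY)^{[3]}$ and $(\Lambda+tY)^{[5]}$, as polynomials in $\lambda$ and $t$. For $i\ne j$, the coefficient of $t\lambda_i\lambda_j$ in the first and that of $t\lambda_i^2\lambda_j^2$ in the second are
$$Y_{ji}E_{ij}+Y_{ij}E_{ji}\qquad\text{and}\qquad Y_{ij}E_{ij}+Y_{ji}E_{ji}.$$
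They are independent by (3). Thus $\mathcal H'(Z)$ contains every matrix with columns in the column space of $Z_k$. Since $k$ was arbitrary, $F(Z)\in\mathcal H'(Z)$.

Define $(\beta_j)_j$ by applying the pseudoinverse of the Gram matrix $(\langle F_i,F_j\rangle)_{ij}$ to the vector $(\langle F,F_j\rangle)_j$. All these inner products are invariant Borel functions. ∎

We can now prove the upper bound.

**Theorem 3.1.** *Suppose $\mu(\Omega)=1$, as holds whenever the inputs have a density.*

1. *Every equivariant Borel map is a limit in probability of SNNs of depth three.*
2. *Depth four is universal.*
3. *On every compact subset of $\Omega$, every continuous equivariant map is a uniform limit of SNNs of depth four.*

*Proof.* (1) Apply Lemma 3.1 with $\mathcal E=\mathcal H$, $D=2$ and any $f\in\mathcal H^\circ$. Consider the Borel map $(Z,i)\mapsto J_i(Z)$, defined for generic $Z$ with $f(Z)$ regular. If $J_i(Z)=J_{i'}(Z')$, analyticity gives $\sigma_i(h(Z))=\sigma_{i'}(h(Z'))$ for all $h$ near $f$. By Lemma 3.2, $Z$ and $Z'$ lie in the same orbit.

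Let $\beta$ be an invariant Borel function and let $r$ be odd. Then $\beta(Z)\sigma_i(f(Z))^r$ is constant on the fibres of $J$, so by Blackwell's theorem it equals $\Phi(J_i(Z))$ for a Borel $\Phi$. Lemma 3.1 gives $\beta f^{[r]}\in\mathcal P_3$.

The set $\mathcal H^\circ$ contains $Z_1$, so it is dense in $\mathcal H$. Hence the maps $f^{[r]}$ with $f\in\mathcal H^\circ$ and $r\in\{1,3,5\}$ span $\mathcal H'$. Thus $\beta\mathcal H'\subset\mathcal P_3$, and Lemma 3.3 proves (1).

(2) Let $F\in L^p(\mu)$ be equivariant and put $g_R(s)=\min(s,R)$. By (1) and Lemma 2.1, $g_R[F]\in\mathcal L_4$. By dominated convergence, $g_R[F]\to F$ in $L^p(\mu)$ as $R\to\infty$.

(3) Let $\nu\ne0$ be an $\mathbb M$-valued measure on the compact set that annihilates $\mathcal S_4$. Apply (2) with $p=1$ and $\mu$ proportional to $|\nu|$. It follows that $\nu$ annihilates the target, and Hahn–Banach gives the claim. ∎

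**Remark 3.1.** Neither $K\ge2$ nor genericity can simply be dropped. With one input, every SNN has the form $g[W_1]$. On simultaneously diagonal inputs, an SNN applies a scalar network to each diagonal position separately. In particular, no depth approximates $\|W_1\|^2W_1$ uniformly on a ball around the origin. On the other hand, the second input may be pure noise. If $W_1$ has a density, appending an independent bounded random matrix with a density makes every equivariant $L^p$ function of $W_1$ approximable.

**Remark 3.2.** In matrix sensing with data $(A_i,y_i)_{i\le m}$, $m\ge2$, take $W_i=A_i/y_i$. The constraints become $\langle W_i,X\rangle=1$. Choose the nuclear norm minimizer of least Frobenius norm, or zero if the constraints are inconsistent. This is an equivariant Borel function of $W$. So if the data have a joint density, one forward pass of a fixed depth-three SNN computes it to any prescribed accuracy and confidence.

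## 4 Analysis for Square Matrices

In this section $d_1=d$. We save a layer because the singular values of *linear* combinations of the inputs nearly determine the orbit. They are encoded by
$$\pi_Z(w,a)=\det\big(wI-M(a)^\top M(a)\big).$$
The last part of the next proof is an elementary version of Bolsinov's completeness criterion for pencils in Lie algebras [19].

**Lemma 4.1.** *There is an invariant semialgebraic set $\mathcal U\subset\Omega$ of full Lebesgue measure such that, for every $Z\in\mathcal U$, the polynomial $\pi_Z$ is irreducible and $\{Z'\in\mathcal U:\pi_{Z'}=\pi_Z\}$ consists of at most countably many orbits.*

*Proof.* Define a polynomial map
$$\tau_{Z_1}(Y)=\Big(\operatorname{Tr}\big((Z_1+tY)^\top(Z_1+tY)\big)^m\Big)_{m=1}^d\in\mathbb R[t]^d.$$
Let $\mathcal U$ consist of the generic $Z$ such that $\pi_Z$ is irreducible over $\mathbb C$ and the differential of $\tau_{Z_1}$ is injective at each of $Z_2,\dots,Z_K$. This set is invariant and semialgebraic.

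If $Z,Z'\in\mathcal U$ and $\pi_{Z'}=\pi_Z$, we may move $Z'$ so that $Z'_1=Z_1$. For $k\ge2$, the matrix $Z_k'$ is then an isolated point of the level set of $\tau_{Z_1}$ through $Z_k$. This leaves at most countably many choices.

It remains to show that $\mathcal U$ has full measure. Injectivity of the differential is a Zariski open condition, and so is irreducibility. Indeed, $\pi_Z$ and its normalized factors are monic in $w$ and homogeneous when $w$ has weight two. Among such polynomials the reducible ones form a constructible set. That set is closed, since a bounded family of monic polynomials has bounded monic factors.

It therefore suffices to check both conditions on one example, and by symmetry only at $k=2$. Take
$$Z_1=\operatorname{diag}(1,\dots,d),\qquad Z_2=\sum_{j<d}jE_{j,j+1},\qquad Z_k=0\quad(k>2).$$

*Irreducibility.* Here $\pi_Z(0,a)=\pm(d!)^2a_1^{2d}$. For every nonconstant factor $q$, the form $q(0,a)$ is therefore a multiple of a positive power of $a_1$. Two such factors would make $w=0$ a double root at $a=(0,1,0,\dots,0)$. This is impossible, since $Z_2^\top Z_2=\operatorname{diag}(0,1,\dots,(d-1)^2)$.

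*Injectivity.* For a complex matrix $M$, define $L_M(P,Q)=PM+MQ$ on pairs of complex antisymmetric matrices. We claim that $L_M$ is injective if every eigenspace of $M^\top M$ has dimension one.

Suppose $PM+MQ=0$. Then $M^\top MQ=-M^\top PM$ is antisymmetric, so $Q$ commutes with $M^\top M$. Thus $Q$ is a polynomial in $M^\top M$, hence symmetric, hence zero. Now $PM=0$ and $\operatorname{rank}M\ge d-1$. So the antisymmetric matrix $P$ has rank at most one, and it vanishes.

The claim applies to $Z_1$ and $Z_2$. It also applies to $M_t=Z_1+tZ_2$ for every complex $t\ne0$, because $M_t^\top M_t$ is tridiagonal with nonzero entries next to the diagonal.

Let $Y$ lie in the kernel of the differential of $\tau_{Z_1}$ at $Z_2$. Then $\langle M_t^{[2m-1]},Y\rangle=0$ for $1\le m\le d$. For small real $t$ the matrix $M_t$ is regular, so $Y$ is orthogonal to every $e_i(M_t)$. The real image of $L_{M_t}$ is orthogonal to these $d$ matrices and has dimension $d^2-d$. Hence it contains $Y$.

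The maximal minors of the augmented matrix $[L_{M_t}\mid Y]$ therefore vanish identically in $t$. Since $L_{M_t}$ is always injective, $Y=L_{M_t}\xi(t)$ for an entire function $\xi$. Since $t^{-1}L_{M_t}\to L_{Z_2}$, which is injective, $\xi(t)\to0$ as $|t|\to\infty$. By Liouville's theorem $\xi=0$, and so $Y=0$. ∎

**Theorem 4.1.** *If $d_1=d_2$ and the inputs have a density, depth three is universal. If $\mu$ is nondegenerate, this is the minimal universal depth.*

*Proof.* Apply Lemma 3.1 with $\mathcal E=\mathcal S_1$, $D=1$ and $f\in\mathcal E^\circ$. For $Z,Z'\in\mathcal U$, the equality $J_i(Z)=J_{i'}(Z')$ forces the resultant of $\pi_Z$ and $\pi_{Z'}$ to vanish identically. By irreducibility, $\pi_Z=\pi_{Z'}$. As in Theorem 3.1, it follows that $\mathbf 1_{\mathcal B}(\pi_Z)f^{[r]}\in\mathcal P_2$ for every Borel set $\mathcal B$ of polynomials and every odd $r$. Taking spans gives $\mathbf 1_{\mathcal B}(\pi_Z)h\in\mathcal P_2$ for all $h\in\mathcal H$.

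By Lemma 2.1, for bounded Borel $g$ with $g(0)=0$,
$$\mathbf 1_{\mathcal B}(\pi_Z)\,g[h]=g\big[\mathbf 1_{\mathcal B}(\pi_Z)h\big]\in\mathcal L_3.$$
The monotone class theorem now gives, for $h\in\mathcal H^\circ$ and every bounded Borel $\Phi$,
$$\sum_i\Phi\big(\pi_Z,\sigma_i(h(Z))\big)\,e_i(h(Z))\in\mathcal L_3. \tag{6}$$

Call $(Z,h)\in\mathcal U\times\mathcal H$ *bad* if $h(Z)$ is not regular, or if it shares a singular value with $h(Z')$ for some $Z'\in\mathcal U$ in a different orbit with $\pi_{Z'}=\pi_Z$. The bad pairs form a semialgebraic set. By Lemmas 3.2 and 4.1, for each $Z$ the bad $h$ form a null set. By Fubini's theorem, for almost every $h$ the set $\mathcal U_h$ of those $Z$ for which $(Z,h)$ is not bad has full measure.

Fix such an $h$. On $\mathcal U_h$, the pair $(\pi_Z,\sigma_i(h(Z)))$ determines the orbit of $Z$. For a bounded invariant Borel function $\beta$, Blackwell's theorem gives
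$$\beta(Z)\sigma_i(h(Z))^r=\Phi\big(\pi_Z,\sigma_i(h(Z))\big).$$
The left side is bounded on the support of $\mu$, so we may truncate $\Phi$. By (6), $\beta h^{[r]}\in\mathcal L_3$. This holds for a dense set of $h$, and therefore $\beta\mathcal H'\subset\mathcal L_3$.

Finally, write an equivariant $F\in L^p(\mu)$ as in Lemma 3.3. The maps $\mathbf 1\{\max_j|\beta_j|\le R\}\,F$ lie in $\mathcal L_3$ and converge to $F$ in $L^p(\mu)$. Minimality is Lemma 2.2. ∎

## 5 Analysis for Tall Matrices

In this section $K\ge3$ and $d_1\ge Kd$. We find a first-order differential equation satisfied by every network of depth three.

Let $\mathbf Z=[Z_1\ \cdots\ Z_K]$ and $G=\mathbf Z^\top\mathbf Z$, with blocks $G_{kl}=Z_k^\top Z_l$. We work on the dense open set where $G\succ0$. There $\mathbf Z=QG^{1/2}$, where $Q$ has orthonormal columns, and $Q$ and $G$ vary independently.

Put $\Theta_{ij}=E_{ji}-E_{ij}\in\mathbb R^{d\times d}$. For $l\ne m$, let $\partial^{lm}_{ij}$ be the derivative in the direction $\dot G_{lm}=\Theta_{ij}$, $\dot G_{ml}=-\Theta_{ij}$, with $Q$ and the other blocks fixed. It annihilates every sum $G_{kk'}+G_{k'k}$. We will use the identity
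$$-\operatorname{Tr}(\Theta_{ij}\omega)=2\omega_{ji}\qquad\text{for antisymmetric }\omega. \tag{7}$$

For a map $F$, let $T_1,\dots,T_K$ be the $d\times d$ blocks of $G^{-1}\mathbf Z^\top F$. If $F$ has the form $\sum_kZ_kT_k$, this recovers its coefficients. Define
$$\mathcal DF=\sum_{\rm cyc}\ \sum_{i,j=1}^d\partial^{lm}_{ij}(T_k)_{ij},$$
where $\sum_{\rm cyc}$ runs over the three cyclic rotations $(k,l,m)$ of $(1,2,3)$. This is a linear differential operator with smooth coefficients.

**Lemma 5.1.** *Every $F\in\mathcal S_3$ satisfies $\mathcal DF=0$.*

*Proof.* It suffices to treat $F=\Gamma(f)$ with $f\in\mathcal S_2$. By (2),
$$\Gamma(M(a))=\sum_kZ_k\,a_k\,\varphi\Big(\sum_{l,m}a_la_mG_{lm}\Big).$$
Hence $f=\sum_kZ_kC_k$, where the $C_k$ are symmetric matrices, depend only on $G$, and are annihilated by every $\partial^{lm}_{ij}$. The coefficients of $F$ are
$$T_k=C_k\varphi(N),\qquad N=\sum_{l,m}C_lG_{lm}C_m,$$
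and $\partial^{lm}_{ij}N=C_l\Theta_{ij}C_m-C_m\Theta_{ij}C_l$.

The differential of the matrix function $\varphi$ at $N$ is self-adjoint on symmetric matrices: in an eigenbasis of $N$, it multiplies entries by divided differences of $\varphi$. So it is a linear combination of maps $S\mapsto\langle Y,S\rangle Y$ with $Y$ symmetric.

Fix one such $Y$ and put $\omega_{lm}=C_lYC_m-C_mYC_l$, which is antisymmetric. By (7),
$$\langle Y,\partial^{lm}_{ij}N\rangle=-\operatorname{Tr}(\Theta_{ij}\omega_{lm})=2(\omega_{lm})_{ji}.$$
The contribution of $Y$ to $\mathcal DF$ is therefore a multiple of
$$\sum_{\rm cyc}\operatorname{Tr}(C_kY\omega_{lm})=\sum_{\rm cyc}\operatorname{Tr}\big(C_kYC_lYC_m-C_kYC_mYC_l\big).$$
Transposition reverses each word. It thus matches the three even orderings of $1,2,3$ with the three odd ones, and the sum is zero. ∎

**Theorem 5.1.** *Let $K\ge3$ and $d_1\ge Kd_2$, and let $\mu$ be nondegenerate. Then $W_1W_2^\top W_3$ is not in $\mathcal L_3$, and the minimal universal depth is exactly four.*

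*Proof.* Choose an open set on which $G\succ0$ and the density is bounded below. By Lemma 5.1, every element of $\mathcal L_3$ satisfies $\mathcal DF=0$ there in the sense of distributions.

By (2), $W_k=Z_kP_k$ with $P_k=\tilde\varphi(G_{kk})$. The equivariant map $F=W_1W_2^\top W_3$ has $T_1=P_1P_2G_{23}P_3$ and $T_k=0$ for $k>1$. Thus
$$\mathcal DF=\sum_{i,j}(P_1P_2\Theta_{ij}P_3)_{ij}.$$
The right side is analytic on the connected set of all possible $Z$, and it equals $-d(d-1)$ at $Z=0$. So it vanishes on no open set, and $F\notin\mathcal L_3$.

The same argument excludes $Z_1Z_2^\top Z_3$, which always belongs to $L^p(\mu)$. Hence depth three is not universal, while depth four is by Theorem 3.1. ∎

For Gaussian inputs the gap is asymptotically as large as possible. Define the antisymmetrized product
$$\operatorname{Alt}(W)=\sum_{\rm cyc}W_k\big(W_l^\top W_m-W_m^\top W_l\big).$$

**Theorem 5.2.** *Fix $K\ge3$, $d_2\ge2$ and a bounded activation $\gamma$. Let the entries of the $W_k$ be independent $N(0,1/d_1)$ variables. There is a constant $C$ such that, for all large $d_1$,*
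$$\inf_{f\in\mathcal S_3}\mathbb E\|f-\operatorname{Alt}(W)\|^2\ \ge\ \Big(1-\frac C{d_1}\Big)\mathbb E\|\operatorname{Alt}(W)\|^2 .$$
*The infimum over $\mathcal S_4$ is zero.*

*Proof.* Let $Z^\sharp_1,\dots,Z_K^\sharp$ be the blocks of $\mathbf ZG^{-1}$. Then $T_k=Z_k^{\sharp\top}F$ and $(G^{-1})_{lm}=Z_l^{\sharp\top}Z_m^\sharp$. We show that $\operatorname{Alt}(Z^\sharp)$ is nearly proportional to $\operatorname{Alt}(W)$ and exactly orthogonal to $\mathcal S_3$. For random matrices, $O(\cdot)$ denotes a bound in $L^q$ for each fixed $q<\infty$ as $d_1\to\infty$.

*Comparison with the target.* Let $\mathbf W=[W_1\ \cdots\ W_K]$ and $\Delta=\mathbf W^\top\mathbf W-I$. Then $\mathbf W=O(1)$ and $\Delta=O(d_1^{-1/2})$. Also $(I+\Delta)^{-1}=O(1)$, because this positive definite matrix has diagonal entries distributed as $d_1/\chi^2_{d_1-Kd+1}$.

Put $c=1/\gamma(1)$. The eigenvalues of $P_k$ are $s/\gamma(s)$, where $s$ runs over the singular values of $W_k$. Since $|s/\gamma(s)-c|$ is at most a constant times $|s^2-1|$, we have
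$$P:=\operatorname{diag}(P_1,\dots,P_K)=cI+O(d_1^{-1/2}).$$
From $\mathbf ZG^{-1}=\mathbf W(I+\Delta)^{-1}P$ and $G^{-1}=P(I+\Delta)^{-1}P$ we obtain
$$Z_k^\sharp=cW_k+O(d_1^{-1/2}),\qquad (G^{-1})_{lm}=-c^2W_l^\top W_m+O(d_1^{-1})\quad(l\ne m).$$
Consequently,
$$\operatorname{Alt}(Z^\sharp)=-c^3\operatorname{Alt}(W)+O(d_1^{-1}). \tag{8}$$
Moreover,
$$\mathbb E\|\operatorname{Alt}(W)\|^2=\sum_{\rm cyc}\mathbb E\|\Delta_{lm}-\Delta_{ml}\|^2+O(d_1^{-3/2})=\frac{6d(d-1)}{d_1}+O(d_1^{-3/2}). \tag{9}$$

*Orthogonality.* The $Z_k$ are independent, and their densities are invariant under left multiplication by orthogonal matrices. By the Jacobian formula for Gram matrices [20, Theorem 2.1.14], $G$ has a density on the positive definite cone of the form
$$(\det G)^\kappa\prod_k\rho(G_{kk}),\qquad \kappa=\frac{d_1-Kd-1}2>0.$$

A line in the direction $\partial_{ij}^{lm}$ meets the cone in a bounded segment. Along it the product is constant, and $\det G$ vanishes at both ends. For $f\in\mathcal S_3$, the coefficients $T_k$ depend only on $G$. They and their derivatives are bounded on the support of $G$, because $\gamma$ is bounded.

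We may therefore integrate by parts along these segments. Put $A_{lm}=(G^{-1})_{lm}-(G^{-1})_{ml}$. By (7), $\partial^{lm}_{ij}\log\det G=2(A_{lm})_{ji}$. Lemma 5.1 then gives
$$0=\mathbb E[\mathcal Df]=-2\kappa\,\mathbb E\sum_{\rm cyc}\operatorname{Tr}(T_kA_{lm})=2\kappa\,\mathbb E\langle\operatorname{Alt}(Z^\sharp),f\rangle .$$

By this identity and (8), the orthogonal projection of $\operatorname{Alt}(W)$ onto the $L^2$ closure of $\mathcal S_3$ has squared norm $O(d_1^{-2})$. Comparing with (9) proves the lower bound. The claim for $\mathcal S_4$ is Theorem 3.1. ∎

## 6 Summary of contributions and future directions

Scalar weights and a singular value activation suffice to approximate every equivariant map of two or more generic matrices. Depth three suffices in probability. Depth four suffices in $L^p$ and uniformly on compact sets of generic inputs. The minimal depth in $L^p$ is three for square matrices and four for three or more sufficiently tall ones, where an explicit cubic polynomial separates the two depths at unlimited width.

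Several questions remain open. For nonsquare matrices with $K=2$ or $d_1<Kd_2$, the minimal depth is three or four, and we have not determined which. Our upper bounds use condition (1), and we do not know the minimal depth for activations with very sparse Taylor series. Finally, the proofs give no bounds on widths or weights, and they do not say which equivariant maps gradient training can reach.
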